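\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\anc}{\mathrm{anc}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Run}{\mathsf{Run}}

\title{Ordered ascents in semismooth fitness landscapes parameterized by treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An ordered ascent fixes a total order on the variables and always flips the first variable that increases fitness.
It can be exponentially long even in a semismooth fitness landscape, where every subcube has a single peak.
I ask how long it can be when a semismooth landscape comes from a Boolean valued constraint satisfaction problem (VCSP) with $n$ variables and treedepth $d$.
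I show that for fixed $d$ the length is polynomial, whatever the order and the initial assignment.
The worst-case degree of this polynomial is $2^{(1+o(1))d\log d}$ for binary constraints and $2^{(1/2+o(1))d^2}$ for constraints of unrestricted arity.
The upper bounds also hold for every run of Random-Facet.
If either the order or semismoothness is dropped, then exponential ascents exist at treedepth four.
\end{abstract}

\section{Introduction}

Kaznatcheev~\cite{td} built binary Boolean valued constraint satisfaction problems (VCSPs) of treedepth $d$ with an ascent whose length is a polynomial of degree $2^{d-O(1)}$ in the number of variables $n$.
Treedepth $O(\log\log n)$ is then enough for length $n^{\log n}$.
As an example of some long ascent, this was overtaken by Cohen et al.~\cite{star}, who found an exponential ascent at treedepth three.
But the earlier construction has two further features.
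Its long ascent is \emph{ordered}: it always flips the first improving variable in a fixed total order.
And its landscape is \emph{semismooth}: every subcube has a single peak, because the preferred value of each variable is determined by the variables to its left.

This combination is the setting of a classical lower bound, the one for Bland's least-index rule on Klee--Minty cubes~\cite{KM,AC}.
There is no false peak to get stuck on, and an ascent of length at most $n$ is always available~\cite{Hammer}.
Any delay is the cost of a badly chosen order.
How large can this cost be at treedepth $d$?
Is it polynomial at all, and if so, is $2^d$ the right degree?

The upper bounds that I know of do not answer this.
All ascents are at most quadratic on Boolean trees~\cite{repCP}.
Some ascent is linear at treedepth three~\cite{star}.
Steepest and random ascents are short at bounded vertex cover number~\cite{vc}.
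Many algorithms are efficient on conditionally-smooth landscapes, although Random-Facet is not~\cite{effective}.
On the other side, bounded pathwidth allows exponential ordered ascents~\cite{pw4}, exponential steepest ascents in semismooth landscapes~\cite{greed}, and initial assignments from which all ascents are exponential~\cite{pw3}.

I show that the cost is polynomial, and that its degree grows faster than $2^{O(d)}$.
Let $\alpha(d)$ be the infimum of all $\alpha$ such that ordered ascents in semismooth Boolean VCSPs of treedepth at most $d$ have length $O(n^\alpha)$.
Let $\alpha_2(d)$ be the same quantity for binary constraints.
Logarithms are to base two.

\begin{theorem}\label{thm:main}
Both $\alpha_2(d)$ and $\alpha(d)$ are finite for every $d$, and
\[
\log \alpha_2(d) = d\log d \pm O(d\log\log d),
\qquad
\log \alpha(d) = \tfrac12 d^2 \pm O(d\log d).
\]
\end{theorem}

The bounds behind Theorem~\ref{thm:main} are uniform in $d$, so they also locate the treedepth at which long ascents appear.

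\begin{corollary}\label{cor:thresholds}
Up to a factor of $1+o(1)$, the least treedepth of a semismooth Boolean VCSP on $n$ variables with an ordered ascent of at least the given length is:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
length & binary constraints & unrestricted arity \\ \hline
$n^{\log n}$ & $\log\log n/\log\log\log n$ & $\sqrt{2\log\log n}$ \\
$2^{n/8}$ & $\log n/\log\log n$ & $\sqrt{2\log n}$
\end{tabular}
\end{center}
\end{corollary}

So the construction in~\cite{td} can be improved while keeping it binary, semismooth and ordered.
In Section~\ref{sec:short}, I prove the upper bounds.
In Section~\ref{sec:long}, I give the matching constructions.
And in Section~\ref{sec:needed}, I show that neither the order nor semismoothness gives a polynomial bound by itself.

\section{Background}

A \textbf{Boolean VCSP} on $n\geq 2$ variables is a set of valued constraints $C_S:\{0,1\}^S\to\mathbb{Z}$ with \textbf{scopes} $S\subseteq[n]$.
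It gives each \textbf{assignment} $x\in\{0,1\}^n$ the \textbf{fitness} $f(x)=\sum_S C_S(x[S])$.
It is \textbf{binary} if all scopes have size at most two.
In that case $f$ is a quadratic polynomial, and I write $J_{ik}$ for the coefficient of $x_ix_k$.

Write $x\oplus i$ for the \textbf{adjacent} assignment obtained from $x$ by flipping variable $i$.
The \textbf{face} through $x$ with free set $F$ consists of the assignments that agree with $x$ outside $F$.
A \textbf{peak} of a face is a member with no fitter adjacent member.
An \textbf{ascent} is a sequence of flips, each strictly increasing fitness, that ends at a peak of the whole cube.
It is \textbf{ordered} if there is a total order on the variables such that every step flips the first variable whose flip increases fitness.
The definition in~\cite{td} also allows partial orders, but I exclude them because every ascent respects the empty order.

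A VCSP is \textbf{semismooth} if every face has exactly one peak~\cite{evoPLS}.
Such landscapes are also called completely unimodal, and they induce acyclic unique sink orientations.
Variable $i$ \textbf{prefers} at $x$ the value that it has in the fitter of $x$ and $x\oplus i$.
It \textbf{depends on} $j$ at $x$ if its preferences at $x$ and $x\oplus j$ differ.
Mutual dependence is known as reciprocal sign epistasis.

\begin{lemma}[\cite{Hammer,Poelwijk,evoPLS}; see {\cite[Proposition 3]{effective}}]\label{lem:rse}
If adjacent assignments never have equal fitness, then a VCSP is semismooth if and only if no two variables depend on each other at the same assignment.
\end{lemma}

The \textbf{constraint graph} $G$ joins two variables when they share a scope.
In a rooted forest, $\anc(v)$ is the set of ancestors of $v$, including $v$, and the \textbf{depth} of $v$ is $|\anc(v)|$.
Two nodes are \textbf{comparable} if one is an ancestor of the other.
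The graph $G$ has \textbf{treedepth} at most $d$ if there is a rooted forest on $[n]$, with all depths at most $d$, in which the ends of every edge of $G$ are comparable.
Every path in $G$ from $u$ to $v$ then meets $\anc(u)\cap\anc(v)$, because its shallowest node is an ancestor of all its nodes.

My constructions are \textbf{lexicographic sums} of lists of integer-valued terms $t_1,\ldots,t_q$.
This means $f=\sum_i(2B+1)^{q-i}t_i$, where $B$ bounds every $|t_i|$, so that two assignments are compared by the first term on which they differ.
A term \textbf{pushes} a variable up (or down) at $x$ if changing that variable from $0$ to $1$, with the others as in $x$, increases (or decreases) the term.
The first term that pushes a variable \textbf{decides} its preference.

\section{Ordered ascents are short with constant treedepth}
\label{sec:short}

In semismooth landscapes, ordered ascents belong to a larger family, and I will bound the whole family.
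Consider the following procedure, which modifies a current assignment.

\begin{quote}
$\Solve(F)$: If $F$ is empty, return.
Otherwise choose any $j\in F$ and call $\Solve(F-\{j\})$.
If flipping $j$ now increases fitness, flip it and call $\Solve(F-\{j\})$ again.
\end{quote}

In a semismooth landscape, $\Solve(F)$ ends at the peak of the current face with free set $F$.
Indeed, by induction the first call ends at the best assignment in one half of that face.
Either this is the peak, or flipping $j$ improves it and the peak lies in the other half.

Call any ascent that $\Solve([n])$ can produce \textbf{recursive}.
Always choosing the last variable of $F$ in a total order gives the ordered ascent for that order.
Choosing uniformly at random gives Random-Facet~\cite{Kalai,MSW,Gaertner}.

\begin{proposition}\label{prop:upper}
In a semismooth Boolean VCSP on $n$ variables of treedepth at most $d$, every recursive ascent has length at most
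\begin{enumerate}
\item[(a)] $n^{2^{(d+1)(d+2)/2}}$, and
\item[(b)] $n^{O(9^d d!)}$ if the VCSP is binary, where the implied constant is absolute.
\end{enumerate}
\end{proposition}

The idea is that whenever the recursion crosses a separator of the constraint graph, it uses up one assignment to that separator.

Fix a semismooth VCSP, a forest witnessing its treedepth, and a recursive ascent.
Suppose that step $\sigma$ is the flip made by a call $\Solve(F)$.
Let $j_\sigma$ be the flipped variable, let $F_\sigma=F-\{j_\sigma\}$, and let $x^\sigma$ be the assignment just before the flip.
Let $\Phi_\sigma$ be the face through $x^\sigma$ with free set $F$.
The \textbf{subtree} of $\sigma$ consists of $\sigma$ and all steps of the second call $\Solve(F_\sigma)$ that follows it.
It is a consecutive stretch of the ascent, leading from $x^\sigma$ to the peak of $\Phi_\sigma$.
Write $\size(\sigma)$ for its number of steps and $\delta_\sigma$ for its total gain in fitness.

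Subtrees are nested or disjoint, so they arrange the steps into a forest.
Its roots flip distinct variables, as do the children of any one step.
A \textbf{chain} is a sequence of steps $\sigma_1,\ldots,\sigma_m$, each a child of the one before.
Within a chain I write $s$ in place of $\sigma_s$ as an index.
Then:
\begin{enumerate}
\item[(C1)] $x^s$ is the fittest assignment that agrees with $x^s$ outside $F_s$.
\item[(C2)] $F_{s+1}\cup\{j_{s+1}\}\subseteq F_s$, and $x^{s+1}$ agrees with $x^s\oplus j_s$ outside $F_{s+1}$.
\end{enumerate}
The last statement holds because all steps strictly between $\sigma_s$ and $\sigma_{s+1}$ belong to the call $\Solve(F_{s+1})$ that precedes $\sigma_{s+1}$.
Along a chain, the variables $j_s$ are distinct, the faces $\Phi_s$ shrink, and $f(x^s)$ strictly increases.

\begin{lemma}\label{lem:exchange}
Suppose that $S$ meets every path in $G$ from $j_s$ to $j_{s+1}$.
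Then every $y\in\Phi_{s+1}$ with $y[S]=x^s[S]$ has $f(y)\leq f(x^{s+1})$.
\end{lemma}

\begin{proof}
By (C2), $y$ differs from $x^s$ at $j_s$, and otherwise only inside $F_s$.
So $j_s\notin S$.
Let $K$ be the component of $G-S$ that contains $j_s$.
It does not contain $j_{s+1}$.
Let $h$ agree with $y$ on $K$ and with $x^s$ elsewhere, and let $h'$ agree with $x^s$ on $K$ and with $y$ elsewhere.
Each scope lies in $K\cup S$ or avoids $K$, and all four assignments agree on $S$.
Hence
\[
f(y)+f(x^s)=f(h)+f(h').
\]
Since $j_s\in K$, the assignment $h'$ agrees with $x^s$ outside $F_s$.
Since also $j_{s+1}\notin K$, (C2) shows that $h$ agrees with $x^{s+1}$ outside $F_{s+1}$.
By (C1), $f(h')\leq f(x^s)$ and $f(h)\leq f(x^{s+1})$, which proves the claim.
\end{proof}

The next lemma turns a limited supply of crossings into a bound on length.

\begin{lemma}\label{lem:count}
Let $v_1,\ldots,v_M$ be nodes of depth at most $d$ in a rooted forest, with consecutive nodes comparable.
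Suppose that each index $k$ is charged to a node of $\anc(v_k)$, and that a node of depth $i$ receives at most $b_i$ charges.
Then $M+1\leq\prod_{i=1}^d(1+b_i)$.
\end{lemma}

\begin{proof}
Let $M_i$ count the indices charged at depth at most $i$.
Deleting the indices charged at depth less than $i$ leaves at most $M_{i-1}+1$ runs of consecutive indices.
Within a run, all $v_k$ have depth at least $i$ and consecutive ones are comparable, so they share their ancestor of depth $i$.
Thus at most $M_{i-1}+1$ nodes of depth $i$ are charged, and $M_i+1\leq(1+b_i)(M_{i-1}+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(a)]
Take a chain of $m$ steps.
For $s\leq m-2$, let $S=\anc(j_s)\cap\anc(j_{s+1})$.
Lemma~\ref{lem:exchange} gives
\begin{equation}\label{eq:dead}
x^t[S]\neq x^s[S]\qquad\text{for all }t\geq s+2.
\end{equation}
In particular $S$ is not empty, so $S=\anc(v_s)$ for the lowest common ancestor $v_s$ of $j_s$ and $j_{s+1}$.
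The nodes $v_s$ and $v_{s+1}$ are comparable, as both are ancestors of $j_{s+1}$.

Charge $s$ to $v_s$.
By~\eqref{eq:dead}, a node of depth $i$ is charged at most twice for each of the $2^i$ assignments to its ancestors.
Lemma~\ref{lem:count} gives
\[
m\leq 1+\prod_{i=1}^d(1+2^{i+1})\leq 1+\sqrt{e}\cdot 2^{d(d+3)/2}\leq 2^{(d+1)(d+2)/2}.
\]
Each step is identified by the sequence of variables on the chain from its root.
The bound follows because there are at most $n^m$ non-empty sequences of at most $m$ distinct variables.
\end{proof}

With binary constraints, a crossing uses up much more: an assignment to just two variables of the separator.
The reason is that near-optimal assignments are approximately described by their restrictions to pairs.
Call an assignment to one or two variables a \textbf{pattern}.
The combinatorial steps in the next proof are familiar from the theory of median graphs and lopsided sets~\cite{BC}.

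\begin{lemma}\label{lem:pairs}
Let $\Phi$ be a face of a semismooth binary VCSP with peak fitness $f^*$, let $\delta\geq0$, and let $U=\{u\in\Phi: f(u)\geq f^*-\delta\}$.
Call a partial assignment \textbf{consistent} if each of its patterns occurs in some member of $U$.
Then every consistent partial assignment extends to some $y\in\Phi$ with $f(y)\geq f^*-2n^2\delta$.
\end{lemma}

\begin{proof}
The set $U$ is connected, since every member can ascend to the peak of $\Phi$.

\emph{If all four patterns on $\{i,k\}$ occur in $U$, then $|J_{ik}|\leq2\delta$.}
Split $\Phi$ into four faces by the values of $i$ and $k$.
Their peaks lie in $U$.
Let $p$ be a least fit one of these peaks.
Flipping $i$ improves $p$, since otherwise $p$ would be the unique peak of the union of two of these faces.
Likewise, flipping $k$ improves $p$.
The square through $p$ with free set $\{i,k\}$ has only one peak, so its fourth corner is fitter than $p\oplus i$ or $p\oplus k$.
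Thus the whole square lies in $U$.
Up to sign, $J_{ik}$ is the alternating sum of its four fitness values, which gives the bound.

\emph{A consistent partial assignment extends to a consistent full one.}
Suppose that setting a new variable $k$ to $0$ conflicts with the value of $i$, and that setting it to $1$ conflicts with the value of $i'$.
Some member of $U$ has the given values on $i$ and $i'$, and its value on $k$ contradicts one of the two conflicts.
So variables can be added one at a time.
Every consistent full assignment lies in $\Phi$.

\emph{If $x\neq y$ are consistent full assignments, then $x\oplus i$ is consistent for some $i$ with $x_i\neq y_i$.}
On the set $D$ where they differ, write $i\to k$ if every $u\in U$ with $u_i=y_i$ has $u_k=y_k$.
This relation is transitive.
If $i\to k\to i$ with $i\neq k$, then exactly two opposite patterns on $\{i,k\}$ occur in $U$, contradicting connectivity.
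So some $i\in D$ has no arrow to another member of $D$.
The pattern $(y_i,x_k)$ then occurs in $U$ for every $k\in D-\{i\}$.
It also occurs for $k\notin D$, because it is then a pattern of $y$.

\emph{If $x$ and $x\oplus i$ are consistent, then $|f(x)-f(x\oplus i)|\leq2n\delta$.}
Both values of $i$ occur in the connected set $U$, so $U$ contains some pair $u,u\oplus i$.
The gain from raising $i$ at $u$ has absolute value at most $\delta$.
The gain at $x$ differs from it by $\sum_{k\neq i}J_{ik}(x_k-u_k)$.
If $x_k\neq u_k$, then all four patterns on $\{i,k\}$ occur in $U$, and so $|J_{ik}|\leq2\delta$.

To finish, extend the partial assignment to a consistent $y$, and walk from the peak of $\Phi$ to $y$ in at most $n$ flips through consistent assignments.
\end{proof}

To afford the factor $2n^2$, I need steps whose gains are on well-separated scales.
The end of the next proof is a form of Goemans' bound on geometric sequences of subset sums (see Radzik~\cite{Radzik}).

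\begin{lemma}\label{lem:scales}
There is an absolute constant $\kappa$ such that, if the VCSP is binary and $\size(\sigma)\geq n^\kappa$, then $\sigma$ has a proper descendant $\tau$ with
\[
\size(\tau)\geq \size(\sigma)/n^\kappa
\quad\text{and}\quad
f(x^\tau)-f(x^\sigma)>2n^2\delta_\tau.
\]
\end{lemma}

\begin{proof}
Call a step in the subtree of $\sigma$ heavy if its size is at least $\theta=\size(\sigma)/n^\kappa\geq1$.
Let $\tau_1,\ldots,\tau_L$ be the heavy steps with no heavy child, in order of time.
Chains have at most $n$ steps, so at most $nL$ steps are heavy.
Each has fewer than $n$ children, so $\size(\sigma)\leq n^2L\theta$ and $L\geq n^{\kappa-2}$.
For $\kappa\geq3$ we get $L\geq2$, so all $\tau_i$ are proper descendants of $\sigma$.

Let $a_i=f(x^{\tau_i})-f(x^\sigma)>0$.
The subtrees of the $\tau_i$ are disjoint, so $a_{i+1}\geq a_i+\delta_{\tau_i}$.
If no $\tau_i$ satisfies the lemma, then $a_{i+1}\geq(1+\frac1{2n^2})a_i$.
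We can then select $q\geq n^{\kappa-4}/2$ of the $a_i$, each at least twice the one before.
Their $2^q$ subset sums are distinct.
But each of these sums is a combination of the at most $n^2$ non-constant coefficients of $f$, with integer multipliers between $-q$ and $q$.
Hence $2^q\leq(2q+1)^{n^2}$ and $q=O(n^3)$.
This is a contradiction for large enough $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(b)]
If the ascent has $T\geq1$ steps, then some root has size at least $T/n$.
Starting from this root, apply Lemma~\ref{lem:scales} until the size falls below $n^\kappa$.
This gives a chain with marked positions $1=t_0<t_1<\cdots<t_M$ such that $T<n^{\kappa(M+1)+1}$ and
\begin{equation}\label{eq:gap}
f(x^{t_k})<f(x^{t_{k+1}})-2n^2\delta_{t_{k+1}}\qquad\text{for }0\leq k<M.
\end{equation}
It is enough to show that $M\leq9^dd!$.

Define the nodes $v_s$ as in part (a).
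For $1\leq k<M$, choose $s_k$ with $t_{k-1}\leq s_k<t_k$ so that $v_{s_k}$ has least depth.
Since consecutive $v_s$ are comparable, $v_{s_k}$ is an ancestor of every $v_s$ in this range, and hence of $j_{t_{k-1}}$ and $j_{t_k}$.
So consecutive nodes of $v_{s_1},\ldots,v_{s_{M-1}}$ are comparable.

Fix $k$ and put $s=s_k$, $S=\anc(v_s)$ and $t=t_{k+1}$.
By Lemma~\ref{lem:exchange} and~\eqref{eq:gap}, every $y\in\Phi_t\subseteq\Phi_{s+1}$ with $y[S]=x^s[S]$ satisfies
\[
f(y)\leq f(x^{s+1})\leq f(x^{t_k})<f(x^t)-2n^2\delta_t.
\]
Apply Lemma~\ref{lem:pairs} with $\Phi=\Phi_t$ and $\delta=\delta_t$.
It shows that some pattern of $x^s[S]$ does not occur in $U$.
Choose such a pattern, and charge $k$ to its deepest variable.

The set $U$ contains $x^r$ for all $r\geq t_{k+1}$, and $s_{k'}\geq t_{k+1}$ whenever $k'\geq k+2$.
So each pattern is chosen at most twice.
A node of depth $i$ is the deepest variable of at most $4i$ patterns on its ancestors.
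Lemma~\ref{lem:count} gives $M\leq\prod_{i=1}^d(1+8i)\leq9^dd!$.
\end{proof}

\section{Long ordered ascents below loglog treedepth}
\label{sec:long}

Both counts from the previous section can nearly be attained.

\begin{proposition}\label{prop:lower}
There are functions $\mu(d)=2^{d^2/2-O(d\log d)}$ and $\mu_2(d)=2^{d\log d-O(d\log\log d)}$ with the following property.
For all large $d$, all $1\leq m\leq\mu(d)$ and all $N\geq1$, some semismooth Boolean VCSP of treedepth at most $d$ on at most $d+m(2N+3)$ variables has an ordered ascent of length at least $N^m$.
If $m\leq\mu_2(d)$, then it can be chosen binary.
\end{proposition}

The construction has $m$ levels, and each level restarts the next one $N$ times.
Within a level I use the device from the star in~\cite{td}: leaves with weights of alternating sign switch a center variable on and off.
The new part is how levels communicate.
Rather than giving each level its own variable in the upper part of the decomposition, I give it a \emph{target} in a shared tree of variables.
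A level signals by steering these variables to its target, and afterwards it forbids that target to all later levels.

\paragraph{Targets.}
The shared tree starts with a path from the root, called the \textbf{stem}.
Below the stem are $h$ layers, the first of which has one node.
Each node $v$ in a layer has a list of \textbf{targets}, which are subsets of $\anc(v)$ that contain $v$.
Unless $v$ is in the last layer, it has one child per target.
There are two versions, for unrestricted and for binary constraints.
\begin{enumerate}
\item[(U)] The stem has $O(\log h)$ nodes, enough for $h$ distinct subsets $H_1,\ldots,H_h$ of equal size.
A node $v$ in layer $i$ has the $2^{i-1}$ targets $H_i\cup D\cup\{v\}$, where $D$ is any set of proper ancestors of $v$ outside the stem.
They are listed in order of non-increasing size.
\item[(B)] The stem has $2r$ nodes $a_1,b_1,\ldots,a_r,b_r$.
A node $v$ has the $r$ targets $\{a_p,b_p,v\}$ for $p\in[r]$.
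\end{enumerate}
The last layer alone has $2^{h(h-1)/2}$ targets in (U) and $r^h$ in (B).
Take $r=\lfloor d/\log d\rfloor$, and take $h$ as large as possible with all depths at most $d-3$.
This gives $h=d-O(\log d)$ in (U) and $h=d-2r-3$ in (B).
Let $\mu(d)=2^{h(h-1)/2}$ and $\mu_2(d)=r^h$, respectively.

Tour the layers depth first: at a node, list its first target, tour its first child, list its second target, tour its second child, and so on.
Let $A_1,\ldots,A_m$ be the first $m$ targets listed, let $v_\ell$ be the node that owns $A_\ell$, and let $S_\ell=\anc(v_\ell)$.
Keep only the stem and the nodes $v_1,\ldots,v_m$, a set that is closed under taking ancestors.
The tour has three properties:
\begin{enumerate}
\item[(T1)] $v_\ell$ and $v_{\ell+1}$ are comparable.
\item[(T2)] For each node $u$, the levels $\ell$ with $u\in S_\ell$ form an interval.
\item[(T3)] $A_k\not\subseteq A_\ell$ for $k<\ell$.
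\end{enumerate}
The first two are immediate from the order of the tour.
The third holds in (B) because the targets are distinct triples.
In (U), containment would force the same $H_i$ and hence the same node, which the order of that node's list rules out.

\paragraph{Constraints.}
Each node $u$ has a variable $z_u$.
Each level $\ell\in[m]$ has \textbf{leaves} $y_{\ell,1},\ldots,y_{\ell,2N}$, a center $c_\ell$ and a detector $w_\ell$.
Put $w_0=0$.
The fitness is the lexicographic sum of the list
\[
P;\quad Y_1,X_1,R_1,Q_1,W_1;\quad\ldots;\quad Y_m,X_m,R_m,Q_m,W_m;\quad Z.
\]
In both versions,
\begin{align*}
Y_\ell&=(1-2w_{\ell-1})\sum_i y_{\ell,i},
& W_\ell&=-w_\ell\sum_{u\in S_\ell}z_u,\\
X_\ell&=c_\ell\Big(2\sum_i(-1)^{i+1}y_{\ell,i}-1\Big),
& Z&=-\sum_u z_u.
\end{align*}
In version (U), let $\pi_\ell=\prod_{u\in A_\ell}z_u$.
Let $\lambda_\ell$ count the nodes $u\in S_\ell$ such that $z$ agrees with the indicator vector $\mathbf{1}_{A_\ell}$ on all of $\anc(u)$.
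Set
\[
P=0,\qquad
R_\ell=c_\ell\Big(2\lambda_\ell-\sum_{u\in S_\ell}z_u\Big),\qquad
Q_\ell=-4\pi_\ell+w_\ell(2\pi_\ell-1).
\]
When $c_\ell=1$, this $R_\ell$ pushes every $z_u$ with $u\in S_\ell$.
It pushes up exactly when $u\in A_\ell$ and $z$ agrees with $\mathbf{1}_{A_\ell}$ on the proper ancestors of $u$.

In version (B), write $A_\ell=\{a,b,v\}$ with $(a,b)=(a_p,b_p)$ and $v=v_\ell$, and set
\begin{gather*}
P=-\sum_{i=1}^r z_{b_i}(1-z_{a_i}),\qquad
R_\ell=c_\ell\Big(\sum_{u\in A_\ell}z_u-\sum_{u\in S_\ell-A_\ell}z_u\Big),\\
Q_\ell=-4z_v(z_a+z_b)+w_\ell(6z_a+2z_b+2z_v-9).
\end{gather*}
All terms of version (B) are quadratic.

The following facts hold in both versions.
The last one uses (T3).
\begin{enumerate}
\item[(F1)] If $c_\ell=1$, then $R_\ell$ is maximal exactly when $z$ agrees with $\mathbf{1}_{A_\ell}$ on $S_\ell$.
\item[(F2)] $Q_\ell$ pushes $w_\ell$ up if $z$ is $1$ on all of $A_\ell$, and down otherwise.
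\item[(F3)] Always $P\leq0$ and $Q_\ell\leq0$. If $w_\ell=1$, then $Q_\ell<0$.
\item[(F4)] If $z=\mathbf{1}_{A_\ell}$ and $w=0$, then $P=0$ and $Q_k=0$ for all $k<\ell$.
\end{enumerate}

There are at most $d+m(2N+3)$ variables.
For the treedepth, split $Y_\ell$, $X_\ell$ and $Z$ into monomials.
For each $\ell\geq2$, use (T1) to hang the path $w_{\ell-1},c_\ell$ below the deeper of $v_{\ell-1}$ and $v_\ell$.
Hang $c_1$ below $v_1$, hang $w_m$ below $v_m$, and make the leaves of each level children of its center.
Every scope now lies on a path from the root, and all depths are at most $d$.

\begin{lemma}\label{lem:semismooth}
Both versions are semismooth.
\end{lemma}

\begin{proof}
The terms $Y_\ell$, $X_\ell$ and $Q_\ell$ always decide $y_{\ell,i}$, $c_\ell$ and $w_\ell$, respectively.
Each $z_u$ is decided by $Z$ at the latest.
So there are no ties, and I can use Lemma~\ref{lem:rse}.
Leaves depend only on a detector, centers only on leaves, and $w_\ell$ only on $z[A_\ell]$.
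It remains to rule out mutual dependence in a square whose two free variables are $w_\ell$ and $z_u$, or are two $z$-variables.

\emph{The pair $w_\ell,z_u$.}
If $w_\ell$ depends on $z_u$, then $u\in A_\ell$ and $z$ is $1$ on the rest of $A_\ell$.
In version (B) with $u=a$, the term $P$ decides $z_u$.
In all other cases, $Q_\ell$ pushes $z_u$ down for both values of $w_\ell$, and no earlier term involves $w_\ell$.
So $z_u$ does not depend on $w_\ell$.

\emph{The pair $z_u,z_v$ in version (U).}
The two must share a scope, so let $u$ be a proper ancestor of $v$.
Suppose that they depend on each other.
Every term other than a $Q$-term pushes $z_u$ in the same way, or not at all, for both values of $z_v$.
The $Q$-terms never push it up.
So the first term that pushes $z_u$ anywhere in the square is some $Q_\ell$ with $u,v\in A_\ell$, which pushes $z_u$ down only when $z_v=1$.
Hence $z_u$ prefers $1$ when $z_v=0$.
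Also $z_v$ prefers $1$ when $z_u=0$, since otherwise mutual dependence would make fitness increase all the way around the square.

At the corner $z_u=z_v=0$, the two variables are therefore decided by terms $R_{\ell'}$ and $R_{\ell''}$, respectively, with $\ell'>\ell$.
Since $u\in S_{\ell''}$, the term $R_{\ell''}$ also pushes $z_u$, so $\ell'\leq\ell''$.
By (T2) we have $v\in S_{\ell'}$, so $R_{\ell'}$ pushes $z_v$ and $\ell'=\ell''$.
But $R_{\ell'}$ pushes $z_u$ up, so $u\in A_{\ell'}$.
Since $z_u=0$, it then pushes $z_v$ down, a contradiction.

In version (B), three kinds of products of $z$-variables occur.

\emph{The pair $z_a,z_b$ with $(a,b)=(a_p,b_p)$.}
The term $P$ pushes $z_a$ up when $z_b=1$, and pushes $z_b$ down when $z_a=0$.
For mutual dependence, later terms must decide $z_a$ down and $z_b$ up on the other two edges of the square.
No later term contains $z_az_b$.
A $Q$-term that involves the pair gives them the gains $6w_\ell-4z_v$ and $2w_\ell-4z_v$, and every other later term treats them alike.
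So each later term pushes both or neither, and none pushes $z_a$ down and $z_b$ up.

\emph{The pair $z_b,z_v$ with $A_\ell=\{a,b,v\}$.}
Only $Q_\ell$ contains $z_bz_v$.
If $z_a=0$, then $P$ decides $z_b$.
If $z_a=1$, then $Q_\ell$ pushes $z_v$ down for both values of $z_b$, so $z_v$ does not depend on $z_b$.

\emph{The pair $z_a,z_v$ with $A_\ell=\{a,b,v\}$.}
Suppose that they depend on each other.
Only $Q_\ell$ contains $z_az_v$, so no earlier term pushes either of them.
In particular $z_b=0$.
Also $w_\ell=0$, since otherwise $Q_\ell$ pushes $z_a$ up for both values of $z_v$.
So $Q_\ell$ pushes each variable down exactly when the other is $1$, and later terms must decide both of them up at the corner $z_a=z_v=0$.

Call level $k$ active if $c_k=1$ or $w_k=1$.
Neither $Z$ nor an inactive level pushes any $z$-variable up.
An active level $k$ pushes every variable of $S_k$, through $R_k$ or $W_k$, and it pushes up only variables of $A_k$.
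So $v\in A_{\ell''}$ for some active $\ell''>\ell$.
Let $\ell'$ be the first active level after $\ell$.
Then $v\in S_{\ell'}$ by (T2), and $a\in S_{\ell'}$ because $a$ is in the stem.
Thus level $\ell'$ must decide both variables up, which gives $a,v\in A_{\ell'}$.
This forces $A_{\ell'}=A_\ell$, contradicting (T3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put all $z$-, $w$- and $c$-variables first in the order.
Follow them by the leaves of level $m$, then those of level $m-1$, and so on, by increasing index within each level.
Start with all variables at $0$.
Call an assignment \textbf{settled} if no flip of a $z$-, $w$- or $c$-variable increases its fitness.
Leaves flip only at settled assignments, and there $c_\ell=1$ exactly when $\sum_i(-1)^{i+1}y_{\ell,i}\geq1$.

I claim that every settled assignment $x$ with $c_1=\cdots=c_{\ell-1}=0$ satisfies
\begin{equation}\label{eq:signal}
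w_{\ell-1}=0,\qquad\text{and}\qquad c_\ell=1\ \Rightarrow\ w_\ell=1.
\end{equation}
By Lemma~\ref{lem:semismooth}, $x$ is at least as fit as the assignment $x'$ that has the same $y$ and $c$, but $z=\mathbf{1}_{A_\ell}$ and $w=0$.
Compare their terms in order.
By (F3) and (F4), they must tie on $P$.
Suppose that they tie before level $k<\ell$ and that $w_{k-1}=0$ in $x$.
Then they tie on $Y_k$, $X_k$ and $R_k$.
By (F3) and (F4), $x$ must have $Q_k=0$ and hence $w_k=0$, so they also tie on $W_k$.
By induction, $w_{\ell-1}=0$ and the tie lasts through $X_\ell$.
If $c_\ell=1$, then $x$ must maximize $R_\ell$, and (F1) and (F2) give $w_\ell=1$.

Define an \textbf{$\ell$-phase} as a maximal stretch of the ascent in which no leaf of a level $k<\ell$ flips, provided that
\begin{itemize}
\item it begins with all leaves of level $\ell$ at $0$, and
\item for each $k<\ell$, the leaves of level $k$ read $1^{2i}0^{2N-2i}$ for some $i$.
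\end{itemize}
The whole ascent is a $1$-phase.
At every settled assignment of an $\ell$-phase, \eqref{eq:signal} applies, so the leaves of level $\ell$ prefer $1$.
Hence they all flip, once each and in order, before the phase ends.

Suppose that $\ell<m$.
Just before $y_{\ell,2i}$ flips, we have $c_\ell=1$ and so $w_\ell=1$.
The leaves of level $\ell+1$ come earlier in the order, so at that moment they all have their preferred value $0$.
Thus an $(\ell+1)$-phase begins after this flip.
So each $\ell$-phase contains $N$ disjoint $(\ell+1)$-phases, and each $m$-phase has at least $2N$ steps.
The ascent has at least $N^m$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:thresholds}]
Proposition~\ref{prop:upper} gives the upper bounds on $\alpha(d)$ and $\alpha_2(d)$, and the lower bounds on treedepth in the table.
Fixing $d$ and letting $N$ grow in Proposition~\ref{prop:lower} gives $\alpha(d)\geq\mu(d)$ and $\alpha_2(d)\geq\mu_2(d)$.
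For length $n^{\log n}$, take $m=\lceil2\log n\rceil$ and $N=\lceil\sqrt n\rceil$.
For length $2^{n/8}$, take $m=\lceil n/8\rceil$ and $N=2$.
Treedepth $(1+o(1))\sqrt{2\log m}$ then suffices in version (U), and $(1+o(1))\log m/\log\log m$ in version (B).
For large $n$ these instances have at most $n$ variables, and they can be padded with isolated variables that prefer $0$.
\end{proof}

The instances in Corollary~\ref{cor:thresholds} have polynomial size, because their scopes have $O(\log n)$ variables and their weights have polynomially many bits.

\section{Exponential ascents when either assumption is dropped}
\label{sec:needed}

Semismoothness alone does not keep ascents short at constant treedepth.

\begin{proposition}\label{prop:unordered}
For every $m\geq1$, some semismooth binary Boolean VCSP on $7m+1$ variables of treedepth at most four has an ascent of length at least $2^m-2$.
\end{proposition}

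As in Cohen et al.~\cite{star}, the gadgets in this section all meet in one variable $z$.

\begin{proof}
Each level $\ell\in[m]$ has its own variables $e,p,q$ and leaves $y_1,\ldots,y_4$.
It contributes three terms, in this order:
\begin{gather*}
E_\ell=3e-6p-q+7ep+5pq-2eq-z(2e+7p+q),\\
(1-2p)(y_1+y_2+y_3+y_4),\qquad z(y_1-y_2+y_3-y_4).
\end{gather*}
Take the lexicographic sum of the terms of levels $1,\ldots,m$, followed by $-z$.
Deleting $z$ and then each $p$ leaves components of size at most two, so the treedepth is at most four.

There are no ties.
The leaves prefer $1-p$, and $q$ prefers $p$.
The variable $p$ prefers $1$ exactly when $(e,z)=(1,0)$.
The variable $e$ prefers $0$ exactly when $(p,q,z)=(0,1,1)$.
So $p$ depends on $e$ only if $z=0$, while $e$ depends on $p$ only if $z=1$.
If $p$ depends on $z$ then $e=1$, and if $e$ depends on $z$ then $q=1$.
In both cases $E_\ell$ pushes $z$ down throughout the square, and earlier terms do not involve $e$ or $p$, so the dependence is not mutual.
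By Lemma~\ref{lem:rse}, the VCSP is semismooth.

Let $\Run(m)$ do nothing.
For $\ell<m$, let $\Run(\ell)$ do the following twice, where $e,p,q$ belong to level $\ell+1$:
\begin{enumerate}
\item Raise $e$, lower $z$ if it is $1$, raise $p$, and raise $q$.
\item Lower all raised leaves of level $\ell+1$.
\item Raise the next leaf of level $\ell$, and raise $z$.
\item Lower $p$, then $e$, then $q$.
\item Raise the next leaf of level $\ell$, and call $\Run(\ell+1)$.
\end{enumerate}
Start $\Run(1)$ with all variables at $0$.
Whenever line 1 of $\Run(\ell)$ begins, the variables $e,p,q$ of every level are $0$, and $y_1-y_2+y_3-y_4=0$ in levels $1,\ldots,\ell$.
So $z$ is decided by $E_{\ell+1}$ in line 1, and by the third term of level $\ell$ in line 3.
All other flips follow the preferences listed above.
This gives at least $2^m-2$ improving steps, which can be continued to the peak.
\end{proof}

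A fixed order alone does not keep ascents short either.

\begin{proposition}\label{prop:rugged}
For every $m\geq1$, some Boolean VCSP on $3m+1$ variables, with arity and treedepth four, has an ordered ascent of length at least $2^m-1$.
\end{proposition}

The proof confines each block of variables to an induced cycle of its cube, in the spirit of the snake constraints of~\cite{td}.

\begin{proof}
Take a variable $z$ with unary constraint $-z$, and $m$ blocks of three bits.
Add the following constraint on $z$ and block $j$, where $K=5^j$:
\[
\begin{array}{c|cccccc|c}
 &100&110&010&011&001&101&000,111\\ \hline
z=0&0&1&2&K&K+1&-1&-3\\
z=1&0&-1&K-1&K&-2&-1&-3
\end{array}
\]
Order $z$ first, followed by blocks $1,\ldots,m$, each from left to right.

Suppose that $z=0$, that blocks $1,\ldots,j$ read $100$, and that each later block reads $100$ or $011$ and so has no effect on $z$.
I claim that the ordered ascent brings blocks $1,\ldots,j$ to $001$, with $z=0$, in at least $2^j-1$ steps and without touching later blocks.
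This is trivial for $j=0$.

For $j\geq1$, blocks $1,\ldots,j-1$ first reach $001$ by induction.
Block $j$ then moves through $110$ to $010$.
Now raising $z$ gains $5^j-4-\sum_{i<j}(5^i+3)>0$, so $z$ flips.
The earlier blocks return one at a time through $101$ to $100$, which only strengthens the preference for $z=1$.
Next, block $j$ moves to $011$, and the unary constraint returns $z$ to $0$.
The claim for $j-1$ applies a second time, after which block $j$ moves to $001$.
\end{proof}

\section{Conclusion}

In semismooth landscapes from Boolean VCSPs, treedepth limits how much harm a bad order can do.
The limit is a polynomial whose degree reflects how much information a separator of depth $i$ can carry: about $2^i$ different signals in general, and about $i$ new ones when the constraints are binary.
Multiplying over depths gives the two growth rates, $2^{d^2/2}$ and $d!$.

I have not determined the degree for any fixed arity of three or more.
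Theorem~\ref{thm:main} only places it between the two rates.
It would also be good to know if steepest ascent is polynomial on semismooth landscapes of constant treedepth.
By Proposition~\ref{prop:unordered}, a proof of that would have to use steepness.

\end{document}
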